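\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{hypothesis}{Hypothesis (T)}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{$L^p$ sampling of Barron functions\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
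\maketitle

\begin{abstract}
A Barron function of smoothness $\sigma>0$ on the $d$-dimensional unit cube is the inverse Fourier transform of a function that is integrable against $(1+|\xi|)^\sigma$. Voigtlaender showed that the optimal $L^p$ error for recovering such functions from $m$ point samples is $m^{-1/\max\{2,p\}-\sigma/d}$, up to logarithms and constants depending on $d$. We determine how much of this rate survives if the running time and the constants have to be polynomial in $d$. The optimal exponent is then
\[
  \frac{1}{\max\{4,p\}} .
\]
Every smaller exponent is attained by a randomized algorithm with non-adaptive samples. For $p\ge4$ optimality is unconditional, so efficient computation costs nothing in the exponent. For $p<4$ it follows from the tensor PCA conjecture, even for adaptive algorithms with noiseless samples.
\end{abstract}

\section{Introduction}

Barron functions are the standard example of a class on which neural networks escape the curse of dimensionality, both in approximation \cite{Barron93} and in estimation \cite{Barron94}. Voigtlaender \cite{V} determined their sampling numbers: from $m$ optimally placed samples, a Barron function of smoothness $\sigma$ can be recovered with $L^p$ error $m^{-1/\max\{2,p\}-\sigma/d}$ up to logarithms, and no better.

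That theorem concerns a fixed dimension. Its proof loses factors exponential in $d$, and for accuracy $\eps$ its algorithm solves $\ell^1$ problems with about $\eps^{-d/\sigma}$ unknowns. Since the interest of the class lies in high dimensions, one is led to the following question:
\begin{equation}\tag{$\ast$}
\parbox{0.84\linewidth}{If the sampling points can be chosen freely, but the running time and the constant in the error bound must be polynomial in $d$, what is the optimal rate of recovery in $L^p$?}
\end{equation}
We show that $\max\{2,p\}$ has to be replaced by $\max\{4,p\}$.

\subsection{Definition of the Barron space and the polynomial-time exponent}

Throughout, $\Omega=[-\frac12,\frac12]^d$.

\begin{definition}
For $\sigma>0$ and $f:\Omega\to\R$, let $\|f\|_{B^\sigma}$ be the infimum of $\int_{\R^d}(1+|\xi|)^\sigma|F(\xi)|\,d\xi$ over all $F$ with $f(x)=\int_{\R^d}F(\xi)e^{2\pi i\langle x,\xi\rangle}d\xi$ on $\Omega$.
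\end{definition}

\begin{definition}
A \emph{polynomial-time scheme} is a family of randomized Boolean circuits, indexed by $d,m\in\N$, of size polynomial in $d$ and $m$. The circuit may ask, adaptively, for the values of $f$ at $m$ dyadic points of $\Omega$. It receives them rounded to as many binary digits as it wishes. It outputs a circuit that evaluates a step function $\widetilde f$ without further access to $f$.

We write $\alpha(\sigma;L^p)$ for the supremum of all $\alpha\ge0$ for which there are such a scheme and a constant $C$ with
\[
 \sup_{\|f\|_{B^\sigma}\le1}\EE\|f-\widetilde f\|_{L^p(\Omega)}\le C\,d^{C}\,m^{-\alpha}
 \qquad\forall\,d,m\in\N .
\]
\end{definition}

\subsection{Main results}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. For all $\sigma,\eta>0$ there are a constant $C$ and a randomized algorithm which, given $d\in\N$ and $\eps\in(0,\frac12]$, samples $f$ at no more than
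\[
 C\,d^{C_0}\,\eps^{-4-\eta}
\]
points chosen independently of $f$, runs in time $(d/\eps)^C$, and returns a function $\widetilde f:\Omega\to[-1,1]$ such that
\[
 \EE\|f-\widetilde f\|_{L^4(\Omega)}^4\le\eps^4\qquad\text{whenever }\|f\|_{B^\sigma}\le1 .
\]
\end{theorem}

The lower bound for $p<4$ rests on a standard conjecture of average-case complexity: no efficient test detects a rank-one tensor of Euclidean norm $n^{K/4-\eta}$ that is added to a standard Gaussian tensor in $(\R^n)^{\otimes K}$. It is stated precisely as Hypothesis~(T) in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:main}
Let $\sigma>0$ and $p\in[1,\infty]$. If $p<4$, assume Hypothesis~(T). Then
\[
 \alpha(\sigma;L^p)=\frac1{\max\{4,p\}} .
\]
The inequality ``$\ge$'' holds for all $p$ without any hypothesis.
\end{theorem}

\begin{remark*}
1) With unlimited running time, the exponent is $1/\max\{2,p\}$. Indeed, Section~\ref{sub:proofupper} reduces the problem to the convex hull of the cosines on $\{0,1\}^N$, with $N\lesssim_\sigma d\ln(2dm)$. Its Rademacher complexity is $O(\sqrt{N\ln(2Nm)/m})$, so \cite[Theorem~1]{SST} gives the exponent $1/2$ in $L^2$ for any interpolant of random samples. Under (T), there is thus a gap between information and computation \emph{exactly when $p<4$}.

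2) The endpoint $p=4$ is the main difficulty. Interpolating between an optimal polynomial-time $L^2$ bound and $L^\infty$ only gives the exponent $1/(2p)$.

3) The exponent does not depend on $\sigma$. It is therefore the same for the space of infinitely wide shallow ReLU networks with finite path norm, which lies between $B^2$ and $B^{1/2}$ with embedding constants polynomial in $d$ \cite{Wu}.

4) The algorithm is not meant to be practical. The constant $C_0$ is large, and the exponent of the running time grows as $\eta\to0$. The output is built from tensor trains and is not a shallow network.
\end{remark*}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper} gives ``$\ge$'', by H\"older's inequality for $p\le4$ and by $|f-\widetilde f|\le2$ for $p\ge4$. Theorem~\ref{thm:lower} gives $\alpha(\sigma;L^p)\le1/4$ under (T).

Finally, by \cite[Lemma~3.3]{V} the unit ball of $B^\sigma$ contains $2m$ disjointly supported bumps of $L^p$ norm at least $c(d,\sigma,p)\,m^{-1/p-\sigma/d}$. A run of any scheme on $f=0$ misses half of them, and a missed bump yields the same output as its negative. Hence $\alpha(\sigma;L^p)\le1/p+\sigma/d$ for every $d$.
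\end{proof}

\subsection{Discussion of related work}

\subsubsection{Results related to sampling numbers}

The $\ell^1$ method of \cite{V} was developed into general bounds for non-linear sampling numbers in \cite{JUV}. Krieg \cite{Krieg} used this approach to obtain sample bounds polynomial in $d$ for classes with summable Fourier coefficients. See \cite{KU} for a recent survey. These results count samples and not operations. The theory-to-practice gap of \cite{GV} is also information-theoretic. We are not aware of earlier work determining a polynomial-time sampling exponent of the Barron space.

\subsubsection{Results related to efficient algorithms}

On finite groups, large Fourier coefficients can be found efficiently from chosen samples \cite{GL,KM}. The cube $\Omega$ has no such group structure, and the frequencies form a continuum. Polynomial-time learning is known under additional structure, for example for ReLU networks with positive outer weights and Gaussian inputs \cite{Zheng}. From noisy random Gaussian samples, already a single cosine is cryptographically hard to learn \cite{SZB}.

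Our algorithm uses several known ideas. Lemma~\ref{lem:tables} is a version of tensor cross approximation \cite{OT}, which has been used to learn functions with a given tensor network structure \cite{SSE}. Its closest relative is the agnostic learning of quantum product states by matrix product states in \cite{Bakshi}. The program in Lemma~\ref{lem:sdp} is of the type introduced in \cite{BSS}. Guessing the values of the solution on a small sample goes back to \cite{GL,AKK}, and our outer loop resembles iterative refinement for $\ell^p$ regression \cite{AKPS}.

\subsubsection{Results related to computational hardness}

Tensor PCA was introduced in \cite{MR}. Its conjectured threshold is supported by sum-of-squares lower bounds \cite{Hopkins} and by reductions from other planted problems \cite{BB,BH}. Related barriers are known for tensor completion \cite{BM} and tensor decomposition \cite{Wein}. Lemma~\ref{lem:moments} adapts an idea of Nagda and Raghavendra \cite{NR}. They showed, for planted clique, that weak hardness together with matching low moments gives strong indistinguishability.

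\subsection{Proof techniques and structure of the paper}

Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. In terms of the binary digits of $x$, a plane wave is a product function. We show that about $\tau^{-4}\mu^{-1}$ samples suffice to make the error smaller than $\tau$ outside a set of measure $\mu$. This is a weak-type $L^4$ estimate. The difficulty is to pay only the first power of $\mu^{-1}$.
\begin{itemize}
\item We split the digits at random into logarithmically many blocks. The set where the current error is large is sparse, but its marginals on a small fraction of the blocks are almost flat (Lemma~\ref{lem:flat}).
\item Suppose that a plane wave correlates with the current error. We compute a polynomially long list containing a substitute for this wave on all but a small fraction of the blocks (Lemma~\ref{lem:list}). This is the key step.
\item The remaining blocks are treated by tensor trains, computed from tables of size about $\tau^{-2}\times\tau^{-2}$. One set of samples serves all substitutes and all iterations (Lemma~\ref{lem:shared}).
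\end{itemize}

Section~\ref{sec:lower} proves the lower bound. We replace a Gaussian tensor with $D$ entries, step by step and without any efficient test noticing, by a sum of rank-one tensors. The result corresponds to a function of Barron norm about $D^{1/4}$ which still appears to have $D$ degrees of freedom.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order. Finite sets carry the uniform probability measure; for functions on them, $\EE$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to this measure. A string $z\in\{0,1\}^n$ is split as $z=z^{\le j}z^{>j}$. A \emph{cosine} is a function $z\mapsto\cos(\theta_0+\sum_j\theta_jz_j)$ with real $\theta_j$. Finally, $[t]=\{1,\dots,t\}$, and $\clip(s)$ is the point of $[-1,1]$ nearest to $s$.

\section{Upper bounds}\label{sec:upper}

\subsection{Tensor trains}

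A \emph{tensor train of width $M$} on $\{0,1\}^n$ is a real function $g(z)=A_n^{z_n}\cdots A_1^{z_1}$, where the matrices $A_j^0,A_j^1$ have at most $M$ rows and columns. If $n=0$, we add a dummy bit. Let $\K$ be the set of tensor trains, of any width, that have a representation with all $\|A_j^c\|\le1$.

The elements of $\K$ are bounded by $1$. The set $\K$ is symmetric and convex (take direct sums), contains all cosines (take rotations of $\R^2$), and is closed under tensor products on consecutive groups of bits. By Cauchy--Schwarz, every $\psi\in\K$ can be written for every $j$ as
\begin{equation}\label{eq:nuclear}
 \psi(z)=\sum_l\alpha_l(z^{\le j})\,\beta_l(z^{>j})\qquad\text{with}\qquad\sum_l\|\alpha_l\|_2\|\beta_l\|_2\le1 .
\end{equation}

We use the elementary factorization lemma: if $T^*T\preceq S^*S$, then $T=ES$ with $\|E\|\le1$. Semidefinite programs and square roots are computed to exponentially small error in polynomial time.

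\begin{lemma}\label{lem:tables}
Let $g:\{0,1\}^n\to[-1,1]$ and $\delta\in(0,1)$. Let $z_a,y_b\in\{0,1\}^n$, $a,b\in[M]$, be independent and uniform. For $0\le j<n$ define the \emph{tables}
\[
 X_j=\frac1M\Big(g(z_a^{\le j}y_b^{>j})\Big)_{b,a},\qquad
 Y_j=\frac1{\sqrt2M}\Big(g(z_a^{\le j}\,c\,y_b^{>j+1})\Big)_{(c,b),a},
\]
where $c\in\{0,1\}$. There is a polynomial-time procedure that turns any matrices $\widetilde X_j,\widetilde Y_j$ of these sizes into a tensor train $\widetilde g$ of width $M$ with $\|\widetilde g\|_2\le3$, such that the following holds outside an event of probability at most $6n(2^n+3M)e^{-\delta^2M/(24n^2)}$. If $\|\widetilde X_j-X_j\|\le\delta$ and $\|\widetilde Y_j-Y_j\|\le\delta$ for all $j$, then
\[
 \sup_{\psi\in\K}|\langle g-\widetilde g,\psi\rangle|=O(n\delta).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (Transfer matrices):}
For $x\in\{0,1\}^j$ let
\[
 \rr_j(x)=M^{-1/2}\big(g(xy_b^{>j})\big)_b,\qquad
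 \sv_j(x)=2^{-1/2}\big(\rr_{j+1}(x0),\rr_{j+1}(x1)\big).
\]
These vectors have length at most $1$. Define operators on $L^2(\{0,1\}^j)$ by $S_j\alpha=\EE_x\,\alpha(x)\rr_j(x)$ and $T_j\alpha=\EE_x\,\alpha(x)\sv_j(x)$.

Let $\widehat Z$ be the mean of $M$ i.i.d.\ positive semidefinite $n_0\times n_0$ matrices of norm at most $1$ and expectation $Z$. The matrix Chernoff inequality \cite[Theorem~1.1]{Tropp}, applied after adding $\delta^2$ and conjugating by $(Z+\delta^2)^{-1/2}$, shows that
\begin{equation}\label{eq:chernoff}
 (1-\tfrac1{2n})(Z+\delta^2)\preceq\widehat Z+\delta^2\preceq(1+\tfrac1{2n})(Z+\delta^2)
\end{equation}
fails with probability at most $2n_0e^{-\delta^2M/(24n^2)}$.

Both $S_j^*S_j$ and $T_j^*T_j$ are such means over $b$, and they have the same expectation. Hence $T_j^*T_j\preceq(1+\frac1n)^2(S_j^*S_j+\delta^2)$. Factorization gives a matrix $E$ with $\|E\|\le1+\frac1n$ and $\|ES_j-T_j\|\le2\delta$.

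Next fix the $y_b$ and apply \eqref{eq:chernoff} to the mean over $a$ given by $\widehat Z=\frac12\binom{X_j}{Y_j}\binom{X_j}{Y_j}^*$, for which $Z=\frac12\binom{S_j}{T_j}\binom{S_j}{T_j}^*$. Conjugation by $(E,-I)$ shows that
\[
 \|EX_j-Y_j\|+\delta\asymp\|ES_j-T_j\|+\delta\qquad\text{for all $E$ with }\|E\|\le2,
\]
with absolute constants. We let $E_j$ minimize $\|E\widetilde X_j-\widetilde Y_j\|$ over $\|E\|\le1+\frac1n$, up to an error $\delta$. It follows that $\|E_jS_j-T_j\|=O(\delta)$.

\step{Step 2 (Telescoping):}
Let $E_j^0,E_j^1$ be the two halves of $E_j$. Define $F_j:\R^M\to L^2(\{0,1\}^{n-j})$ by
\[
 F_nv=M^{-1/2}\textstyle\sum_bv_b,\qquad (F_jv)(cy)=\sqrt2\,(F_{j+1}E_j^cv)(y).
\]
Then $\|F_j\|\le(1+\frac1n)^n<3$. The matrix $\widetilde X_0$ provides a vector $\widetilde\rr_0$ with $|\widetilde\rr_0|\le1$ and $|\widetilde\rr_0-\rr_0|\le\delta$. We put $\widetilde g=F_0\widetilde\rr_0$.

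Let $g_j(z)=(F_j\rr_j(z^{\le j}))(z^{>j})$. Then $g_n=g$ and $\|g_0-\widetilde g\|_2\le3\delta$. The function $(g_j-g_{j+1})(x\,\cdot)$ is the image of $E_j\rr_j(x)-\sv_j(x)$ under a fixed operator of norm at most $3$. Thus
\[
 |\langle g_j-g_{j+1},\alpha\otimes\beta\rangle|\le3\|E_jS_j-T_j\|\,\|\alpha\|_2\|\beta\|_2 .
\]
Now use \eqref{eq:nuclear} and sum over $j$.
\end{proof}

\begin{lemma}\label{lem:sdp}
Let $g$ be a given tensor train of width $M$, and let $\xi\in(0,1)$.

(a) In polynomial time one can compute $\psi\in\K$ of width $2M$ such that $\langle g,\psi\rangle\ge\sup_{a\in\K}\langle g,a\rangle-\xi$.

(b) If $\|g\|_2\le4$ and $\xi$ is fixed, one can compute in polynomial time $u\in\K$ of width at most $C(\xi)M$ such that $\|a-u\|_2^2\le\|a-g\|_2^2+4\xi$ for all $a\in\K$.
\end{lemma}

\begin{proof}
(a) Write $g(z)=A_n^{z_n}\cdots A_1^{z_1}$ and $\bar A_j=\frac12(A_j^0,A_j^1)$. Maximize the scalar $Q_n$ subject to
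\[
 Q_0=1,\qquad W_j\succeq0,\qquad W_j^{00},W_j^{11}\preceq Q_{j-1},\qquad Q_j=\bar A_jW_j\bar A_j^*,
\]
where $W_j^{cc}$ are the diagonal blocks of $W_j$.

After transposition, any $\psi\in\K$ has the form $C_1^{z_1}\cdots C_n^{z_n}$ with contractions $C_j^c$. Put $P_0=1$, $D_j^c=P_{j-1}C_j^c$, $D_j=\binom{D_j^0}{D_j^1}$ and $P_j=\bar A_jD_j$. Then $P_n=\langle g,\psi\rangle$, and $W_j=D_jD_j^*$ is feasible with $Q_n=P_n^2$.

Conversely, given feasible $W_j$, put $D_j=W_j^{1/2}$ and $P_j=\bar A_jD_j$. Since $D_j^c(D_j^c)^*\preceq P_{j-1}P_{j-1}^*$, there are contractions $C_j^c$ with $D_j^c=P_{j-1}C_j^c$. Multiplying $C_n^c$ by the unit vector in the direction of $P_n^*$ yields $\psi\in\K$ with $\langle g,\psi\rangle=\sqrt{Q_n}$.

For the numerical solution, relax the constraint to $W_j^{cc}\preceq Q_{j-1}+s$, which makes the program strictly feasible. The equations for $C_j^c$ can then be solved up to $2\sqrt s$. These errors propagate linearly, so an exponentially small $s$ suffices.

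(b) We use the Frank--Wolfe iteration. Start with $u=0$, and apply (a) to $g-u$ to get $\psi$. If $\langle g-u,\psi-u\rangle>\xi$, replace $u$ by $u+\frac\xi4(\psi-u)$ and repeat. Each step lowers $\|g-u\|_2^2$ by at least $\xi^2/4$, so there are at most $64/\xi^2$ steps. At the end, $\langle g-u,a-u\rangle\le2\xi$ for all $a\in\K$, which implies the claim.
\end{proof}

\subsection{The refinement step}

Fix $k\ge2$. In the rest of this section, positive constants $c,C$ depend only on $k$, whereas the constants in $O(\cdot)$ are \emph{absolute}. The number $R=2^t$ is large in terms of $k$. \emph{Efficient} means in time $R^C$. A function is \emph{explicit} if it can be evaluated efficiently without samples.

Let $r=C_1k$, with a sufficiently large absolute integer $C_1$. Put
\[
 \kappa(s)=\min\{|s|^{r-2},1\},\qquad\omega(s)=s^2\kappa(s),\qquad\phi(s)=\int_0^sx\,\kappa(x)\,dx .
\]

\begin{proposition}\label{prop:refine}
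Let $N\le R$, and let $f:\{0,1\}^N\to[-1,1]$ be uniformly within $2^{-R}$ of a convex combination of cosines. Let $\tau,\mu\le1$ be powers of $2$ with $\tau^{-4}\mu^{-1}\le R^k$. Suppose that we are given an explicit $h$ with $|h|\le1$ and
\[
 \EE\,\omega\big((f-h)/\tau\big)\le\mu .
\]
Then from $R^{O(1)}\tau^{-4}\mu^{-1}$ non-adaptive samples one can efficiently compute an explicit $h'$ with $|h'|\le1$ which, with probability at least $1-R^{-k-1}$, satisfies
\[
 \EE\,\omega\big((f-h')/\tau\big)\le\mu/2 .
\]
\end{proposition}

We prepare the proof with three lemmas. Set
\[
 e=(f-h)/\tau,\qquad\nu=\phi'(e),\qquad w=|\nu|+\nu^2,\qquad\theta=\tau\mu R^{-4}.
\]
One value of $\nu$ costs one sample. We have $|\nu|\le2/\tau$, $\nu^2\le\omega(e)$ and $|\nu|\le\omega(e)+\omega(e)^{1-1/r}$. Hence $\EE w\le3\mu R^{k/r}$ and $w\le6\tau^{-2}\le6R^k\mu$, and so
\begin{equation}\label{eq:w}
 \|w\|_{1+1/r}\le R\mu .
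\end{equation}

Assign each of the $N$ bits independently and uniformly to one of $t$ blocks, so that $\{0,1\}^N=\Omega_1\times\dots\times\Omega_t$. For $J\subset[t]$ let $\Omega_J=\prod_{i\in J}\Omega_i$, and let $w_J$ be the function on $\Omega_J$ obtained by averaging $w$ over the other blocks. A \emph{grid} is a family of independent uniform points $y_{i,l}\in\Omega_i$, $i\in[t]$, $l\in[q]$. Given a grid and $x\in\Omega_i$, let $W_i(x)$ be the average of $w$ over the $q^{t-1}$ points whose $i$-th component is $x$ and whose other components come from the grid.

\begin{lemma}\label{lem:flat}
There is $\rho=\rho(k)\in(0,1)$ such that the following holds if the integer $q=q(k)$ satisfies
\begin{equation}\label{eq:q}
 (r^2/q)^{\rho/8}\le2^{-kr-1}.
\end{equation}
For $|J|\le\rho t$, $i\in[t]$ and uniformly random $x$,
\[
 \PP\big(w_J(x)>R^2\mu\big)\le R^{-r},\qquad\PP\big(W_i(x)>R^2\mu\big)\le2R^{-r}.
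\]
The probabilities include the choice of the blocks and of the grid.
\end{lemma}

\begin{proof}
For a function $v\ge0$ of one bit and all sufficiently small $\rho'\ge0$,
\[
 (1-\rho')(\EE v)^r+\rho'\,\EE v^r\le\|v\|_{1+1/r}^r .
\]
Indeed, if $v$ takes the values $1\pm s$, the left side is at most $1+C\rho's^2$, and the right side is at least $1+cs^2$. So the operator that keeps a bit with probability $\rho'$ and otherwise averages over it is a contraction from $L^{1+1/r}$ to $L^r$. By Minkowski's integral inequality, so are its tensor powers. Taking $\rho'=|J|/t$ and using \eqref{eq:w}, we get $\EE\,w_J(x)^r\le(R\mu)^r$.

Next, expand $W_i(x)^r$ as an average over $r$ index vectors. Let $J$ consist of $i$ and of the blocks in which two of these vectors agree. Outside $J$ the $r$ points are independent. After integrating there, H\"older's inequality bounds the expectation of the term by $\EE\,w_J(x)^r$. The proportion of terms with $|J|>\rho t$ is at most $2^t(r^2/q)^{\rho t/2}\le R^{-kr}$, and each of them is at most $(6R^k\mu)^r$. Thus $\EE\,W_i(x)^r\le2(R\mu)^r$. Markov's inequality completes the proof.
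\end{proof}

We fix such $\rho$ and $q$, and call $J$ \emph{small} if $|J|\le\rho t$. In total, the algorithm below uses samples to estimate averages of $\nu$ at $R^{O(k)}$ table points $x$. These points are drawn independently of $\nu$, with densities at most $2$. Outside an \emph{exceptional event} of probability $R^{O(k)-r/2}\le R^{-k-2}$, we therefore have
\begin{equation}\label{eq:regular}
 w_J(x)\le R^2\mu\quad\text{and}\quad W_i(x)\le R^2\mu
\end{equation}
at the respective points, and $\{w_J>R^2\mu\}$ has measure at most $R^{-r/2}$ for every small $J$. A statement is \emph{very likely} if the probability that it fails outside the exceptional event is at most $e^{-cR}$.

We often use the median-of-means estimator. If a random variable has second moment at most $s$, this very likely determines its mean up to $\delta$ from at most $CRs/\delta^2$ independent copies. If $s\le\delta^2$, we use the estimate $0$ and no copies.

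A \emph{guess} is a tuple $u=(u_1,\dots,u_t)$, where $u_i\in\K$ is a tensor train on $\Omega_i$ of width at most $R^9$ whose matrices are contractions with entries of $R$ binary digits. There are at most $2^{R^{21}}$ guesses. For any tuple of functions we write $u_J=\bigotimes_{i\in J}u_i$.

\begin{lemma}\label{lem:list}
Let $\zeta$ be explicit with $|\zeta|\le2/\tau$, and let $G=\nu-\zeta$. From $R^{O(1)}\tau^{-2}\mu^{-1}$ fresh non-adaptive samples one can efficiently compute a list of guesses with the following property. If $a_1,\dots,a_t$ are fixed cosines on the blocks with
\[
 |\langle G,a_1\otimes\dots\otimes a_t\rangle|\ge R^2\theta,
\]
then very likely there are a guess $u$ in the list and a small set $J$ such that
\begin{equation}\label{eq:success}
 |\langle G,a_J\otimes u_{J^c}\rangle|\ge\theta .
\end{equation}
\end{lemma}

\begin{proof}
The list starts as $\{0\}$ and is enlarged in rounds. We show the following: if a given guess $u$ in the list satisfies \eqref{eq:success} for no small $J$, then the next round very likely adds a guess for which $\sum_i\|a_i-u_i\|_2^2$ is smaller by $ct$. This sum is at most $t$ for $u=0$, so $C$ rounds suffice.

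\step{Step 1 (A term involving many blocks):}
Let $b_i=(a_i-u_i)/2\in\K$. Expand $\bigotimes_i(u_i+2b_i)$. The coefficients sum to $3^t\le R^2$, so some $J$ satisfies $|\langle G,b_J\otimes u_{J^c}\rangle|\ge\theta$. The function $b_J\otimes u_{J^c}$ is an average of functions $\pm a_I\otimes u_{I^c}$ with $I\subset J$. By our assumption on $u$, it follows that $|J|>\rho t$.

Put $v_i=b_i$ for $i\in J$, and $v_i=u_i$ otherwise. Take a grid and, only for the analysis, conditionally independent signs $\beta_{i,l}\in\{\pm1\}$ with means $v_i(y_{i,l})$. Define
\[
 \lambda_i=\frac1q\sum_{l=1}^q\beta_{i,l}\,\delta_{y_{i,l}},\qquad
 P=\int G\,d\bigotimes_j\lambda_j,\qquad
 V_i=\int G\,d\bigotimes_{j\ne i}\lambda_j .
\]
Thus $V_i$ is a random function on $\Omega_i$ that is independent of $\lambda_i$. If $\EE_i$ denotes the expectation over $\lambda_i$, then
\begin{equation}\label{eq:second}
 \EE_iP=\langle V_i,v_i\rangle,\qquad
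 \EE_iP^2=(1-\tfrac1q)\langle V_i,v_i\rangle^2+\tfrac1q\|V_i\|_2^2\le\|V_i\|_2^2 .
\end{equation}
In particular $Z:=\EE P^2\ge(\EE P)^2\ge\theta^2$.

\step{Step 2 (Many $V_i$ correlate with $b_i$):}
Applying the variance formula \eqref{eq:second} in every block gives
\[
 Z=\Big\langle G,\bigotimes_i\big((1-\tfrac1q)v_iv_i^*+\tfrac1q\,\mathrm{Id}\big)G\Big\rangle=\sum_{I\subset[t]}Z_I .
\]
Here $I$ is the set of blocks in which the summand $\frac1q\mathrm{Id}$ is chosen, and $0\le Z_I\le q^{-|I|}\|G\|_2^2$. Split the sum at $|I|=\rho t/8$. By \eqref{eq:q} and $\tau^{-2}\theta^{-2}\le R^{2k+8}$,
\[
 \frac1q\sum_i\EE\|V_i\|_2^2=\sum_I|I|Z_I\le\frac{\rho t}8Z+16\,t\,2^tq^{-\rho t/8}\tau^{-2}\le\frac{\rho t}4Z .
\]
Let $\delta=q^{-1/2}$, and let $\mathcal E_i$ be the event $|\langle V_i,v_i\rangle|\ge\delta\|V_i\|_2$. By \eqref{eq:second}, $\EE[P^2;\mathcal E_i^c]\le\frac2q\EE\|V_i\|_2^2$. Since $|J|>\rho t$, we obtain
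\[
 \sum_{i\in J}\EE[P^2;\mathcal E_i]\ge\frac{\rho t}2Z .
\]

Call $i\in J$ \emph{useful} if $\mathcal E_i$ holds and $\frac\delta4\|V_i\|_2\le|P|\le\frac4\delta\|V_i\|_2$. On $\mathcal E_i$ we have $\EE_i|P|\ge\delta\|V_i\|_2$, and each of the two excluded ranges of $|P|$ contributes at most $\frac\delta4\|V_i\|_2$ to this mean. By Cauchy--Schwarz, $\EE_i[P^2;i\text{ useful}]\ge\frac{\delta^2}4\EE_iP^2$ on $\mathcal E_i$.

Consequently, the number $n_*$ of useful indices satisfies $\EE[P^2n_*]\ge2c_1tZ$ with $c_1=\rho\delta^2/16$. Hence
\[
 \EE\big[P^2;\,n_*\ge c_1t,\ |P|\ge c_1\theta\big]\ge c_1Z-c_1^2\theta^2\ge c_1\theta^2/2 .
\]
There are at most $Ct$ powers of two $\gamma$ in $[c_1\theta/2,4/\tau]$. For one of them,
\begin{equation}\label{eq:goodgrid}
 \PP\big(n_*\ge c_1t,\ \gamma\le|P|<2\gamma\big)\ge\frac{c\,\theta^2}{t\,\gamma^2}.
\end{equation}

On this event every useful $i$ satisfies $\|V_i\|_2\le8\gamma/\delta$ and $|\langle V_i,b_i\rangle|\ge\delta^2\gamma/4$. Truncating $V_i$ at height $C_2\gamma$, where $C_2=512\delta^{-4}$, changes it by at most $\delta^2\gamma/8$ in $L^1$. Thus
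\begin{equation}\label{eq:U}
 U_i=\clip\big(V_i/(C_2\gamma)\big)\quad\text{satisfies}\quad|\langle U_i,a_i-u_i\rangle|\ge2c_2,\qquad c_2=\frac{\delta^2}{8C_2}.
\end{equation}

\step{Step 3 (One round of the algorithm):}
For each $\gamma$, draw $\lceil R^2\gamma^2/\theta^2\rceil$ grids. Very likely one of them, with its signs, realizes the event in \eqref{eq:goodgrid}. The algorithm does not know the signs and tries all $2^{qt}=R^q$ patterns.

For each grid, pattern and block $i$, apply Lemma~\ref{lem:tables} to $U_i$ with $M=R^8$ and table accuracy $R^{-2}$. For this it suffices to know $V_i(x)$ up to $2\gamma R^{-3}$ at $R^{O(1)}$ points $x$. The contribution of $\zeta$ is a sum of $q^{t-1}\le R^C$ explicit terms. The contribution of $\nu$ is a mean over the grid whose second moment is at most $W_i(x)\le R^2\mu$, by \eqref{eq:regular}. It can be estimated from $R^{O(1)}\mu/\gamma^2$ samples. We use the \emph{same} points and samples for all sign patterns. The factors $\gamma^2$ cancel, so the round uses
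\[
 R^{O(1)}\mu/\theta^2=R^{O(1)}\tau^{-2}\mu^{-1}
\]
samples. For the right grid and pattern, \eqref{eq:U} shows that the resulting tensor trains very likely satisfy $|\langle\widetilde U_i,a_i-u_i\rangle|\ge c_2$ for all useful $i$.

For each guess $u$ in the list, each grid and pattern, and each $s\in\{-1,0,1\}^t$, we now add one new guess. If $s_i=0$, its $i$-th entry is $u_i$. Otherwise it is obtained from
\[
 g_i=u_i+s_ic_2\widetilde U_i/9
\]
by Lemma~\ref{lem:sdp}(b) with $\xi=c_2^2/100$, followed by rounding. Since $\|\widetilde U_i\|_2\le3$, the right sign gives $\|a_i-g_i\|_2^2\le\|a_i-u_i\|_2^2-c_2^2/9$ for useful $i$. Taking $s_i=0$ for the other indices, we gain at least $c_1c_2^2t/18$ in total.

Each round multiplies the length of the list by at most $R^C$. After $C$ rounds, all widths are at most $CR^8\le R^9$.
\end{proof}

\begin{lemma}\label{lem:shared}
There is one non-adaptive set of $R^{O(1)}\tau^{-4}\mu^{-1}$ random samples for which the following is very likely. For \emph{every} guess $u$ and every small $J$, one can efficiently compute from these samples a tensor train $\widetilde g$ on $\Omega_J$ with
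\[
 |\langle\nu,\psi\otimes u_{J^c}\rangle-\langle\widetilde g,\psi\rangle|\le\theta/16\qquad\forall\,\psi\in\K .
\]
\end{lemma}

\begin{proof}
Fix $u$ and $J$. Let $g(x)=(R^2\mu)^{-1}\EE_y\,\nu(x,y)u_{J^c}(y)$ if $w_J(x)\le R^2\mu$, and $g(x)=0$ otherwise. Then $|g|\le1$. We apply Lemma~\ref{lem:tables} with $\delta=\tau R^{-8}$ and $M=R^{24}\delta^{-2}$. Each table entry is estimated by an empirical mean over $1/\mu$ independent points $y\in\Omega_{J^c}$. The sampling points do not depend on $u$, and their number, summed over $J$, is as claimed.

By \eqref{eq:regular}, the error in a table is a sum of independent centered matrices. Each has a single non-zero entry of size at most $4/(\tau M)$, and the variances in any row or column sum to at most $1/M$. By the matrix Bernstein inequality \cite[Theorem~1.6]{Tropp}, the norm of the error exceeds $\delta$ with probability at most
\[
 3M\exp\Big(-\frac{\delta^2M/2}{1+4\delta/(3\tau)}\Big).
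\]
Together with the event excluded in Lemma~\ref{lem:tables}, the failure probability is at most $e^{-cR^{22}}$. This allows a union bound over all $u$ and $J$.

Multiply the output by $R^2\mu$. The error is then $O(R^3\mu\delta)=O(\theta/R)$, plus at most $2\tau^{-1}R^{-r/2}$ from the set where $g$ was put equal to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
\textbf{Step 1 (The iteration):}
Draw the blocks and the samples of Lemma~\ref{lem:shared} once. Start with $h'=h$. In each iteration put
\[
 \Delta=(h'-h)/\tau,\qquad\zeta=\phi'(\Delta),\qquad G=\nu-\zeta .
\]
Note that $\nu$ stays fixed and that $\zeta$ is explicit.

Compute the list of Lemma~\ref{lem:list}. For each $u$ in it and each small $J$, we compute a tensor train that represents the functional $\psi\mapsto\langle G,\psi\otimes u_{J^c}\rangle$ on $\K$ up to $\theta/8$. For $\nu$ we use Lemma~\ref{lem:shared}. For $\zeta$ we use Lemma~\ref{lem:tables} with Monte Carlo estimates, which costs no samples. Lemma~\ref{lem:sdp}(a) with $\xi=\theta/8$ then gives a \emph{candidate} $\psi\otimes u_{J^c}$. If \eqref{eq:success} holds, its inner product with $G$ is at least $5\theta/8$, since $\pm a_J\in\K$. We also count $-h'$ as a candidate.

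All candidates $\chi$ are explicit and bounded by $1$. Since $\EE\nu^2\le\mu$, we can very likely estimate all $\langle G,\chi\rangle$ up to $\theta/8$ from $R^{O(1)}\tau^{-2}\mu^{-1}$ fresh samples. If some estimate is at least $\theta/2$, we replace $h'$ by $\clip(h'+\tau s\chi)$ with $s=\tau R^{-6}$ and iterate. Otherwise we stop.

\step{Step 2 (The number of iterations):}
Let $\Psi(\Delta)=\EE[\nu\Delta-\phi(\Delta)]$, so that $\Psi(0)=0$. We have $\phi\ge\omega/r$. Distinguishing whether $|\Delta|\ge2r|e|$ shows that
\[
 |\nu\Delta|\le\tfrac1{2r}\omega(\Delta)+2r\,\omega(e).
\]
Hence $\Psi\le2r\mu$. Moreover, $\Psi(\Delta)\ge0$ implies $\EE\,\omega(\Delta)\le4r^2\mu$, and thus $\EE\,\kappa(\Delta)\le(4r^2\mu)^{1-2/r}\le R\mu$.

Now $\phi''\le r\kappa$, and $\kappa(\Delta+x)\le2^r(\kappa(\Delta)+\mu)$ for $|x|\le s$. An accepted candidate has $\langle G,\chi\rangle\ge\theta/4$. By Taylor's formula,
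\[
 \Psi(\Delta+s\chi)\ge\Psi(\Delta)+s\theta/4-Cs^2R\mu\ge\Psi(\Delta)+\tau^2\mu R^{-10}/8 .
\]
Clipping moves $\Delta$ pointwise towards $e$, where the concave integrand of $\Psi$ is maximal, so it does not decrease $\Psi$. Thus fewer than $R^{11}\tau^{-2}$ iterations occur, and we abort if this number is reached. All sampling points can be drawn in advance, and their total number is $R^{O(1)}\tau^{-4}\mu^{-1}$.

\step{Step 3 (Completing the proof):}
In each iteration, apply Lemma~\ref{lem:list} to a product of cosines that maximizes $|\langle G,a_1\otimes\dots\otimes a_t\rangle|$. When we stop, this maximum is very likely below $R^2\theta$, and $\langle G,-h'\rangle\le\theta$. By the addition theorem, a cosine on $\{0,1\}^N$ is a sum of at most $2^t=R$ such products. Therefore
\[
 \langle G,f-h'\rangle\le R^3\theta+4\tau^{-1}2^{-R}+\theta\le3\tau\mu/R .
\]
Finally, $\phi''\ge\kappa$, and at least half of any interval of length $\ell$ has distance at least $\ell/4$ from $0$. This gives $(\phi'(x)-\phi'(y))(x-y)\ge4^{-r}\omega(x-y)$. Taking $x=e$ and $y=\Delta$, we get
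\[
 \EE\,\omega\big((f-h')/\tau\big)\le4^r\langle G,f-h'\rangle/\tau\le\mu/2 .
\]
The total failure probability is at most $R^{-k-2}+R^Ce^{-cR}\le R^{-k-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sub:proofupper}

\textbf{Step 1 (Discretization):}
If $\|f\|_{B^\sigma}\le1$, the Fourier representation gives $|f|\le1$ and $|f(x)-f(y)|\le2\pi|x-y|^{\min\{1,\sigma\}}$. Choose $\ell\lesssim_\sigma\ln(d/\eps)$ such that $f$ varies by at most $\eps/4$ on each dyadic cube of side $2^{-\ell}$. Encode these cubes by their binary digits $z\in\{0,1\}^N$, where $N=d\ell$. The center $x(z)$ is an affine function of $z$. Taking real parts in the Fourier representation shows that $f\circ x$ lies in the convex hull of the cosines, which is compact.

Let $L$ be the least positive integer with $(L+2)16^{-L}\le(\eps/2)^4$. Let $R$ be the least power of $2$ that is large enough in terms of $k$ and satisfies $R\ge N$ and $R^{k-1}\ge16^L$. Let $f_0$ be $f\circ x$, rounded to $R$ binary digits.

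\step{Step 2 (One approximation for each level):}
For $0\le j\le L$ put $\tau_j=2^{-j}$ and $\mu_j=2^{-r}16^{j-L}$. We construct $h_j$ with $\EE\,\omega((f_0-h_j)/\tau_j)\le\mu_j$. Start from $0$ if $j=0$, and from $h_{j-1}$ otherwise. Since $\omega(2s)\le2^r\omega(s)$, the hypothesis of Proposition~\ref{prop:refine} holds with $\tau=\tau_j$ and $\mu=1$. Apply the proposition repeatedly until $\mu_j$ is reached.

Altogether this takes at most $R$ applications and $R^{O(1)}16^L$ samples. The evaluation cost of the approximations grows additively, so the running time is $R^C$. With probability at least $1-R^{-k}$, the set $\{|f_0-h_j|>\tau_j\}$ has measure at most $\mu_j$ for every $j$.

\step{Step 3 (Combining the levels):}
We iterate the truncation device of \cite[Lemma~2.8]{V}. Let $H_0=0$, and let $H_j(z)$ be the point of $[H_{j-1}(z)-\tau_{j-1},H_{j-1}(z)+\tau_{j-1}]$ nearest to $h_j(z)$. Then $|H_j|\le1$. By induction, $|f_0-H_j|\le\tau_j$ wherever $|f_0-h_i|\le\tau_i$ for all $1\le i\le j$. If $j$ is the first index at which the latter condition fails, then $|f_0-H_L|\le3\tau_{j-1}=6\tau_j$. Hence
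\[
 \EE\|f_0-H_L\|_4^4\le\tau_L^4+\sum_{j=1}^L(6\tau_j)^4\mu_j+16R^{-k}\le(L+2)16^{-L}\le(\eps/2)^4 .
\]
The step function $\widetilde f$ defined by $H_L$ therefore has the required error. The number of samples is $R^{O(1)}16^L$ with an absolute exponent. For $k$ large in terms of $\eta$, this is at most $C(\sigma,\eta)\,d^{C_0}\eps^{-4-\eta}$. \hfill$\square$

\section{Lower bounds}\label{sec:lower}

The notation of this section is independent of that of Section~\ref{sec:upper}. All objects are sequences indexed by $n$. A quantity is \emph{negligible} if it is $O(n^{-c})$ for every $c$.

\begin{definition}
A measurable real function $\Phi$ of polynomially many real variables is \emph{efficient} if for every $c$ there is $C$ such that the following holds for $|y|\le n^c$. We have $|\Phi(y)|\le n^C$, and a Boolean circuit of size $n^C$ computes $\Phi(y)$ up to $n^{-c}$ from any approximation of $y$ with $\lceil C\log_2n\rceil$ binary digits. A \emph{test} is an efficient function with values in $[0,1]$.
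\end{definition}

Efficient functions are closed under composition. They include all polynomials of bounded degree with polynomially bounded coefficients. If $\Phi(y,z)$ is a test and $\EE|Z|$ is polynomially bounded, then $y\mapsto\EE\Phi(y,Z)$ is a test: by Hoeffding's inequality and a union bound over the inputs, polynomially many copies of $Z$ can be built into the circuit. Since circuits are non-uniform, parameters may be chosen separately for each $n$.

Let $\G,\G',\G''$ denote independent tensors with independent standard Gaussian entries. A \emph{spike} of order $K$ is a tensor $A=n^{K/2}u_1\otimes\dots\otimes u_K$ with independent uniform unit vectors $u_l\in\R^n$. Its distribution is symmetric and has identity covariance.

\begin{hypothesis}
For all $K\ge3$ and $\eta>0$ and every test $\Phi$ on $(\R^n)^{\otimes K}$,
\[
 \limsup_{n\to\infty}\big(\EE\Phi(\G+n^{-K/4-\eta}A)-\EE\Phi(\G)\big)<1 .
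\]
\end{hypothesis}

\begin{theorem}\label{thm:lower}
Under Hypothesis~(T), $\alpha(\sigma;L^1)\le1/4$ for every $\sigma>0$.
\end{theorem}

\subsection{Preparations}

Assume (T), fix an order $k\ge4$, and let $D=n^k$. The Ornstein--Uhlenbeck operator $P_\varrho g(Y)=\EE g(\varrho Y+\sqrt{1-\varrho^2}\,\G')$ multiplies Hermite polynomials of degree $j$ by $\varrho^j$. We use two classical facts about it under the Gaussian measure. Hypercontractivity \cite[Chapter~11]{OD} states that $\|P_\varrho g\|_q\le\|g\|_2$ if $q\ge2$ and $\varrho^2(q-1)\le1$. Borell's reverse inequality \cite{Borell} gives $\EE[1/P_\varrho g]\le(\EE\sqrt g)^{-2}$ if $g\ge0$ and $0\le\varrho\le\frac12$.

A \emph{weak perturbation} is a sum $\lambda_0\G'+\sum_i\lambda_iA_i$ with a bounded number of independent spikes of order $k$ and $0\le\lambda_i\le n^{-k/4-1}$. In each spike, one of the unit vectors may be prescribed instead of random.

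\begin{lemma}\label{lem:negligible}
If $\Phi$ is a test for which $\EE\Phi(\G)$ is negligible, and $W$ is a weak perturbation, then $\EE\Phi(\G+W)$ is negligible.
\end{lemma}

\begin{proof}
Averages of tests are tests, so we can add the summands of $W$ one at a time. The density of $\G+\lambda_0\G'$ with respect to $\G$ has second moment $(1-\lambda_0^4)^{-D/2}\to1$. Cauchy--Schwarz settles this case.

Let $W=\lambda A$. By choosing the worst value, we may assume that one unit vector of $A$ is prescribed. Let $\iota$ be the isometry that inserts this vector into tensors of order $K=k-1$. Let $O$ be a tensor product of $K$ independent Haar orthogonal matrices, and put
\[
 \Phi_1(Y)=\EE\Phi\big(\iota OY+(I-\iota\iota^*)\G'\big).
\]
This test has the same Gaussian mean as $\Phi$. For every fixed spike $A_0$ of order $K$, the function $g=\Phi_1(\cdot+\sqrt n\lambda A_0)$ has Gaussian mean $\beta:=\EE\Phi(\G+W)$.

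Let $\lambda_*=n^{-K/4-1/2}$, $\varrho=\sqrt n\lambda/\lambda_*\le n^{-1/4}$ and $\Phi_2=P_\varrho\Phi_1$. Then $\Phi_2(\cdot+\lambda_*A_0)=P_\varrho g$. Since $\sqrt g\ge g$, Borell's and Markov's inequalities show that $\Phi_2(\G+\lambda_*A_0)\ge\beta^2/n$ with probability at least $1-1/n$. If $\beta\ge n^{-c}$ for infinitely many $n$, the test $\min\{1,n^{2c+1}\Phi_2\}$ contradicts (T).
\end{proof}

\begin{lemma}\label{lem:moments}
Let $nW$ and $nW'$ be weak perturbations with the same moments up to a fixed degree $Q$. Then every test $\Phi$ satisfies, for large $n$,
\[
 |\EE\Phi(\G+W)-\EE\Phi(\G+W')|\le5n^{-Q}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the Hermite projection of $\Phi$ onto degrees at most $Q$. Then $\EE\Pi(\G+W)=\EE\Pi(\G+W')$. The function $F=P_{1/n}(\Phi-\Pi)$ is efficient, and
\[
 \EE(\Phi-\Pi)(\G+W)=\EE F(\G+nW).
\]
By hypercontractivity, $\|F\|_q\le(\sqrt q/n)^{Q+1}$ for each fixed $q$ and large $n$. So $\PP(|F(\G)|>n^{-Q})$ is negligible. Apply Lemma~\ref{lem:negligible} to the test $\min\{1,(n^Q|F|-1)_+\}$. It follows that $\PP(|F(\G+nW)|>2n^{-Q})$ is negligible. Since $\EE F(\G+nW)^2$ is polynomially bounded, $|\EE F(\G+nW)|\le\frac52n^{-Q}$ for large $n$. The same holds for $W'$.
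\end{proof}

Now let $d=kn$, and write $x\in\Omega$ as $(x^1,\dots,x^k)$ with $x^l\in\R^n$. For a tensor $Y$ put
\[
 f_Y(x)=D^{-1/2}\langle Y,x^1\otimes\dots\otimes x^k\rangle .
\]
For a spike, $f_A(x)=\prod_l\langle u_l,x^l\rangle$. Fix a real $\chi\in C_c^\infty(\R)$ with $\chi(s)=s$ on $[-1,1]$.

\begin{lemma}\label{lem:barron}
For $L\ge1$, the function $f_A^L(x)=\prod_lL\chi(\langle u_l,x^l\rangle/L)$ satisfies $\|f_A^L\|_{B^\sigma}\le CL^k$. Moreover, $\|f_Y\|_{B^\sigma}\le C|Y|$. Here $C=C(k,\sigma)$.
\end{lemma}

\begin{proof}
By Fourier inversion in $\R^k$, the function $f_A^L$ is a superposition of plane waves with weights $L^k\prod_l\widehat\chi(s_l)\,ds$ and frequencies of length $|s|/L$. The integral of $(1+|\xi|)^\sigma$ against the total variation of this measure is at most $CL^k$.

To replace the measure by a density, take $\varphi\in C_c^\infty(\R^d)$ with $\varphi=1$ near $0$ and $\|\widehat\varphi\|_{L^1}\le2$. Such a $\varphi$ is obtained by convolving two smooth $L^2$ approximations of the indicator of $\Omega$, the first even and of integral $1$, the second equal to $1$ near the support of the first. Multiply $f_A^L$ by $\varphi(\cdot/\Theta)$. For large $\Theta$ this does not change the function on $\Omega$. Since the weight is submultiplicative, it increases the weighted integral by a factor of at most $3$.

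With coordinate vectors and $L=1$, the first claim bounds each monomial of $f_Y$. The second claim follows by Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that a polynomial-time scheme has $L^1$ error at most $C_*d^{C_*}m^{-\alpha}$ with $\alpha>\frac14$. Choose a multiple $k$ of $4$ with $k(\alpha-\frac14)>C_*+3$. Set
\[
 m=\lfloor D/2\rfloor,\quad\lambda=n^{-k/4-2},\quad B=n^{k/4+3},\quad T=n^{k/2+5},\quad Q=k+11,\quad L=\ln n .
\]
Then $B\,C_*d^{C_*}m^{-\alpha}\to0$. Constants below do not depend on $n$.

\step{Step 1 (Trading Gaussian noise for spikes):}
The map $x\mapsto(\sum_ix_i^j)_{j=1}^Q$ is a local diffeomorphism at every point of $(0,1)^Q$ with distinct coordinates. Lowering its first component slightly and taking square roots, we find $s_i,t_i,t_0\in(0,1)$ with
\[
 \sum_{i=1}^Qs_i^2=t_0^2+\sum_{i=1}^Qt_i^2,\qquad
 \sum_{i=1}^Qs_i^{2j}=\sum_{i=1}^Qt_i^{2j}\quad(2\le j\le Q).
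\]
Let $V=\lambda\sum_is_iA_i$ and $V'=\lambda\sum_it_iA_i$. Cumulants are additive and homogeneous. Hence $V$ and $t_0\lambda\G'+V'$ have the same moments up to degree $Q$. With $\vartheta=(1+t_0^2\lambda^2)^{-1/2}$, Lemma~\ref{lem:moments} says that no test separates $\G+V$ from $\vartheta^{-1}\G+V'$ by more than $5n^{-Q}$.

Take independent copies $V_i,V_i'$, and define
\[
 H_j=\vartheta^j\G+\sum_{i\le j}\vartheta^iV_i+\sum_{j<i\le T}\vartheta^iV_i'\qquad(0\le j\le T).
\]
Passing from $H_{j-1}$ to $H_j$ replaces $\vartheta^j(\vartheta^{-1}\G+V_j')$ by $\vartheta^j(\G+V_j)$. All other summands can be averaged into the test. Choosing the worst step for each $n$, we obtain for every test $\Phi$ and large $n$
\begin{equation}\label{eq:hybrid}
 |\EE\Phi(H_T,u)-\EE\Phi(H_j,u)|\le5Tn^{-Q}.
\end{equation}
This holds uniformly in $j$ and $u$, where $u$ is absent or is one of the unit vectors occurring in $V_1,\dots,V_j$.

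\step{Step 2 (Turning the scheme into tests):}
Given a tensor $Y$, put $\widehat Y=Y+\G''/D$. Run the scheme on $f_{\widehat Y}/B$, obtaining $\widetilde f$, and draw a uniform point $X\in\Omega$. Define
\begin{align*}
 \Psi(Y)&=\EE\min\{1,|f_{\widehat Y}(X)-B\widetilde f(X)|\},\\
 \Gamma_l(Y,u)&=\EE\min\big\{1,\big(2L^{-1}\max_x|\langle u,x^l\rangle|-1\big)_+\big\},
\end{align*}
where $x$ ranges over $X$ and the sampling points.

These functions are tests. Indeed, the Gaussian smoothing makes them $D$-Lipschitz in $Y$, and $\Gamma_l$ is $\sqrt n$-Lipschitz in $u$. At dyadic arguments they can be computed by simulation. There are only exponentially many possible sampling points. By Gaussian anti-concentration, keeping polynomially many digits of $\G''$ therefore changes none of the rounded samples, except with exponentially small probability.

\step{Step 3 (The scheme fails on $H_0$):}
The tensor $H_0$ is $\G$ plus an independent summand. Condition on that summand, on $\G''$, on the random bits of the scheme and on the exact values at its sampling points. This reveals at most $m$ adaptively chosen linear functionals of $\G$. So $\G$ remains Gaussian, and its covariance is a projection of rank at least $D/2$.

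Given also $X$, the variable $f_\G(X)$ is Gaussian with some variance $v\le1$. The tensor $X^1\otimes\dots\otimes X^k$ has covariance $12^{-k}I$, so $\EE v\ge12^{-k}/2$. A Gaussian variable of variance $v$ has distance at least $\sqrt v\ge v$ from any given number with probability at least $0.3$. Hence
\begin{equation}\label{eq:fails}
 \EE\Psi(H_0)\ge0.15\cdot12^{-k}.
\end{equation}

\step{Step 4 (The sampling points do not align with the spikes):}
Let $A$ be a spike occurring in $V_j$ with coefficient $\lambda s_i$, and let $u$ be its $l$-th unit vector. Write $H_j=\vartheta^j(\G+\lambda s_iA)+S$, where $S$ is independent of $\G$ and $A$. Put $\Phi_u(Y)=\EE_S\,\Gamma_l(\vartheta^jY+S,u)$.

On the input $\vartheta^j\G+S$, the points $x$ are independent of $u$, and $|x^l|\le\sqrt n/2$. Concentration on the sphere gives
\[
 \EE\Phi_u(\G)\le\beta:=2(m+1)e^{-L^2/2},
\]
which is negligible. Outside a set of vectors $u$ of probability $\sqrt\beta$, the Gaussian mean of $\Phi_u$ is at most $\sqrt\beta$. Apply Lemma~\ref{lem:negligible} with the worst such $u$ prescribed, and with the worst $i,j,l$. It follows that $\EE\Gamma_l(H_j,u)$ is uniformly negligible. By \eqref{eq:hybrid}, $\EE\Gamma_l(H_T,u)\le6Tn^{-Q}$.

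There are $kQT$ unit vectors in $H_T$, and $T^2n^{-Q}=1/n$. So in the run on $H_T$, with probability $1-o(1)$, we have $f_A(x)=f_A^L(x)$ for all spikes $A$ of $H_T$, at all sampling points and at $X$.

\step{Step 5 (Completing the proof):}
Let $g$ be obtained from $f_{\widehat H_T}$ by replacing every $f_A$ by $f_A^L$. The coefficients of the spikes sum to at most $Q\lambda/(1-\vartheta)\le C/\lambda$, and $\vartheta^T\le e^{-cn}$. By Lemma~\ref{lem:barron}, with probability $1-o(1)$,
\[
 \|g\|_{B^\sigma}\le CL^k/\lambda+C\,|\vartheta^T\G+\G''/D|\le B .
\]
By Step~4, the runs on $f_{\widehat H_T}/B$ and on $g/B$ coincide with probability $1-o(1)$, as do the values of the two functions at $X$. The error bound of the scheme, applied to $g/B$, gives
\[
 \EE\Psi(H_T)\le o(1)+B\,C_*d^{C_*}m^{-\alpha}\longrightarrow0 .
\]
This contradicts \eqref{eq:fails} and \eqref{eq:hybrid}. \hfill$\square$

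\end{document}
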